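# Exact Almost Sure Rates and Moment Conditions for Perturbation-Analysis-Robbins–Monro-Single-Run Algorithms in Single Server Queues

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the projected single-run algorithm for a scalar service parameter of a $GI/G/1$ queue, with a fixed observation period and step sizes $a_n\sim cn^{-\nu}$, $0<\nu\le1$. The queue is stable on the whole parameter interval, the service times are smooth and monotone in the parameter, the cost is smooth with polynomial growth, and the interarrival or the service distribution is continuous. Suppose that the derivative of the performance measure has a single root, of order $1+\gamma$, at the minimizer, and that the noise is nondegenerate. Under explicit moment conditions we find the exact almost sure rate and its constant. For $\nu\le\nu^*=(2+\gamma)/(2+2\gamma)$ the error obeys a law of the single or iterated logarithm, provided $c$ is large enough when $\gamma=0$ and $\nu=1$. For $\nu>\nu^*$ its modulus has a deterministic equivalent. For the mean system time with a scale or location parameter, the moment condition is also necessary if $\gamma=0$ or $\nu<\nu^*$. When $\gamma=0$ and $\nu=1$, this condition is a finite fourth moment of the service time.**

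***Index Terms*—Convergence rates, law of the iterated logarithm, perturbation analysis, queueing systems, stochastic approximation.**

## I. Introduction

The Perturbation-Analysis-Robbins–Monro-Single-Run (PARMSR) algorithm [22] optimizes a queue while it operates. A derivative estimate is read off the sample path, and the service parameter is corrected after every $L$ customers. Since corrections occur inside busy periods, the estimates are dependent and biased. They are also discontinuous in the parameter, because a small change can merge two busy periods.

Convergence was proved in [4], [10], and [23]. Almost sure rates were obtained by Tang, Chen, and Han [24] for steps $a_n=O(n^{-\nu})$ with $\nu>1/2$. Their rate is $o(a_n^\delta)$, with $\delta<1-1/(2\nu)$, at a nondegenerate minimum, and is logarithmic at a degenerate one. They assume at least six moments of the service and interarrival times and a Hölder continuous interarrival distribution function. They name the law of the iterated logarithm as a further goal. Central limit theorems followed in [25], and mean error bounds in [3] and [12]. For controlled Markov noise with Lipschitz kernels, the recent paper [11] gives almost sure rates in the same range of $\delta$ as [24].

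More is known for martingale difference noise. Laws of the iterated logarithm at a nondegenerate root are in [8] and [16], and the relation between moments and step sizes needed for convergence is studied in [15]. At a degenerate root, the logarithmic rate is in [13], and the exponent $\nu^*$ appears in the mean error bounds of [26] for averaged iterates. Related transitions and iterated logarithm laws for diffusions are proved in [9].

In this paper we replace the bounds of [24] by exact rates, for steps $a_n\sim cn^{-\nu}$ and under the conditions of Section II. At a nondegenerate minimum, the range of $\delta$ becomes $\delta<1/2$ for every $\nu\in(0,1]$, and the boundary $\delta=1/2$ is resolved with its logarithmic factor and constant. The usual lower bound on $c$ is needed when $\nu=1$. For a class of models containing the mean system time, each of these rates comes with a necessary and sufficient moment condition. At a degenerate minimum we obtain the exact rate for every $\nu\in(0,1]$.

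The main new step is Lemma 3.5. It bounds the *accumulated* bias without any modulus of continuity for the probability that busy periods merge. Its idea is a discrete analogue of Tanaka's formula and of Zvonkin's removal of drift [27]. We borrow the domination by the slowest queue from [10] and [24], functional laws from [19] and [21], the quasipotential calculation from [6], and the idea of excluding an unstable trap from [2] and [17].

Section II describes the algorithm and states the results. Section III proves the rates, Section IV proves the converses, and Section V lists what is left open.

## II. The PARMSR Algorithm Updated Every $L$ Customers

Customers are served in order of arrival, and the first one finds the system empty. Let $A_i$ be the time between arrivals $i$ and $i+1$, and let $x_i(\theta)\ge0$, $\theta\in[a,b]$, be the service time of customer $i$. The sequences $\{A_i\}$ and $\{x_i(\cdot)\}$ are i.i.d. and independent of each other.

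Fix $L\ge1$ and $\theta_0\in[a,b]$. Customer $i$ is served with the parameter $\bar\theta_i=\theta_n$, where $nL<i\le(n+1)L$. The system times and their perturbation derivatives satisfy
$$T_{i+1}=(T_i-A_i)^++x_{i+1}(\bar\theta_{i+1}),\qquad \alpha_{i+1}=\alpha_iI_{[A_i\le T_i]}+x'_{i+1}(\bar\theta_{i+1}),\tag{1}$$
with $T_0=\alpha_0=A_0=0$. Given a cost $J(t,\theta)$, put $g_i=J_t(T_i,\bar\theta_i)\alpha_i+J_\theta(T_i,\bar\theta_i)$. The algorithm is
$$\theta_{n+1}=\Pi(\theta_n-a_nf_{n+1}),\qquad f_{n+1}=\frac1L\sum_{i=1}^Lg_{nL+i},\tag{2}$$
where $\Pi$ is the projection onto $[a,b]$.

We write $T_i(\theta)$, $\alpha_i(\theta)$, and $g_i(\theta)$ when the parameter is frozen at $\theta$. The performance measure and its derivative are
$$J(\theta)=\lim_{n\to\infty}\frac1n\sum_{i=1}^nJ(T_i(\theta),\theta),\qquad f(\theta)=J'(\theta).$$
Both exist under H2) and H3) below, by Lemma 3.2. We use the following conditions.

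**H1)** The sequence $a_n>0$ is nonincreasing, $a_n\sim cn^{-\nu}$ with $c>0$ and $0<\nu\le1$, and $\sup_n(a_{n+1}^{-1}-a_n^{-1})<\infty$.

**H2)** The function $x_i(\cdot)$ is nondecreasing and differentiable, and $Ex_1(b)<EA_1<\infty$. There is a variable $X_i\ge1$, a fixed function of $x_i(\cdot)$, such that
$$x_i(\theta)\le X_i,\qquad x_i'(\theta)\le X_i,\qquad |x_i'(\theta)-x_i'(\theta')|\le X_i|\theta-\theta'|.$$
Either $A_1$, or each $x_1(\theta)$, has a continuous distribution function.

**H3)** The cost is continuously differentiable, and there are $k\ge1$ and $B$ with the following property. For every $R\ge1$, the functions $RJ_t$ and $J_\theta$ are bounded in modulus by $BR^k$ on $[0,R]\times[a,b]$, and their increments there are bounded by $BR^k(|t-t'|/R+|\theta-\theta'|)$. Moreover, $EX_1^{k+1}<\infty$.

**H4)** There is $\theta^0\in(a,b)$ with $(\theta-\theta^0)f(\theta)>0$ for $\theta\ne\theta^0$.

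**H5)** As $\theta\to\theta^0$, $f(\theta)\sim M(\theta-\theta^0)|\theta-\theta^0|^\gamma$, where $M>0$ and $\gamma\ge0$.

**H6)** For some $c_0>0$, $J_t(t,\theta)\ge c_0t^{k-1}$ and $1+x_1(a)\ge c_0X_1$. Also, $J_\theta$ is bounded below and $E\min_\theta x_1'(\theta)>0$.

Condition H6) is used only for the converses. The *standard model* has $J(t,\theta)=t+Q(\theta)$ with $Q'$ Lipschitz, and $x_i(\theta)=\theta\zeta_i$ or $\theta+\zeta_i$, where $a>0$, $\zeta_i\ge0$, and $E\zeta_1>0$. In this model $k=1$, $X_i$ is a constant multiple of $1+\zeta_i$, and H6) holds.

Every cost allowed in [24] satisfies the growth bounds of H3) for some $k$. We do not need a Hölder condition on the law of $A_1$, higher moments of $A_1$, a Lipschitz condition on $f$, or a rate for the remainder in H5). On the other hand, [24] permits some step sequences that are not asymptotic to a power.

Let $\eta$ be the number of customers in the first busy period at $\theta^0$. Define
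$$\sigma^2=\frac{E\big(\sum_{i\le\eta}g_i(\theta^0)\big)^2}{L\,E\eta},\qquad \nu^*=\frac{2+\gamma}{2+2\gamma},\qquad \ell_n=\Big(1-\frac{\nu}{\nu^*}\Big)\log n+\log\log n.$$
Put $M^*=M-1/(2c)$ if $\gamma=0$ and $\nu=1$, and $M^*=M$ otherwise. Theorem 2.3 below is the principal result.

**Theorem 2.1:** Assume H1)–H4). If $EX_1^{(k+1)/\nu}<\infty$, then $\theta_n\to\theta^0$ a.s. If this moment is infinite and H6) holds, then $P\{\theta_n\to\theta^0\}=0$.

**Theorem 2.2:** Assume H1)–H5) with $\gamma=0$. Let $0<\delta<1/2$, with $\delta<cM$ if $\nu=1$. Suppose either that $J_t\ge0$, or that $EX_1^{2k+2}<\infty$ and $\sigma>0$. If
$$EX_1^{(k+1)/(\nu(1-\delta))}<\infty,\tag{3}$$
then $\theta_n-\theta^0=o(a_n^\delta)$ a.s. If (3) fails and H6) holds, then $\limsup a_n^{-\delta}|\theta_n-\theta^0|=\infty$ a.s.

**Theorem 2.3:** Assume H1)–H5), $\nu\le\nu^*$, $M^*>0$, and $\sigma>0$. Suppose that
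$$EX_1^{2k+2}<\infty\quad\text{if }\nu=\nu^*,\qquad E\,\frac{X_1^{(2k+2)\nu^*/\nu}}{(1+\log X_1)^{1/(\nu(1+\gamma))}}<\infty\quad\text{if }\nu<\nu^*.\tag{4}$$
Then, for both signs,
$$\limsup_{n\to\infty}\frac{\pm(\theta_n-\theta^0)}{(a_n\ell_n)^{1/(2+\gamma)}}=\Big(\frac{(2+\gamma)\sigma^2}{2M^*}\Big)^{1/(2+\gamma)}\quad\text{a.s.}\tag{5}$$
Conversely, suppose that (4) fails, H6) holds, and either $\gamma=0$ or $\nu<\nu^*$. Then $\limsup(a_n\ell_n)^{-1/(2+\gamma)}|\theta_n-\theta^0|=\infty$ a.s.

**Theorem 2.4:** Assume H1)–H5), $\gamma>0$, $\nu>\nu^*$, $\sigma>0$, and $EX_1^{2k+2}<\infty$. Then
$$\Big(\sum_{j\le n}a_j\Big)^{1/\gamma}|\theta_n-\theta^0|\longrightarrow(\gamma M)^{-1/\gamma}\quad\text{a.s.}$$

For example, take the standard model under H1)–H5), with $\gamma=0$ and $\sigma>0$. If $\nu=1$ and $2cM>1$, then a.s.
$$\limsup_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\;|\theta_n-\theta^0|=\begin{cases}c\sigma/\sqrt{2cM-1},&E\zeta_1^4<\infty,\\ \infty,&E\zeta_1^4=\infty.\end{cases}$$
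If $\nu<1$, then $\limsup|\theta_n-\theta^0|/\sqrt{a_n\log n}$ equals $\sigma\sqrt{(1-\nu)/M}$ or $\infty$, according as $E[\zeta_1^{4/\nu}/\log^{1/\nu}(e+\zeta_1)]$ is finite or infinite.

For $\gamma>0$ and $\nu<1$, [24, Th. 2.3] gives only $o((\log n)^{-1/\gamma})$. Theorems 2.3 and 2.4 give polynomial rates. The best of them is $n^{-1/(2+2\gamma)}(\log\log n)^{1/(2+\gamma)}$, attained at $\nu=\nu^*$.

For $\nu=1$, Theorem 2.4 has the limit stated in [24]. Some condition such as $\sigma>0$ is needed for that limit, as the example $J(t,\theta)=(\theta-\theta^0)^4$, $\theta_0=\theta^0$ shows.

## III. Proofs of the Convergence Rates

From now on H1)–H4) hold, the parameter is shifted so that $\theta^0=0$, and $C$ denotes a deterministic constant that may change. We use three known results.

*Fuk's inequality* [7]. Let $q\ge2$. Let the martingale differences $d_j$ have conditional second and $q$th absolute moments bounded by constants $v_j$ and $\lambda_j$. Then
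$$P\Big\{\max_l\Big|\sum_{j\le l}d_j\Big|\ge y\Big\}\le2\exp\Big(-\frac{c_qy^2}{\sum v_j}\Big)+C_qy^{-q}\sum\lambda_j.\tag{6}$$

*Sakhanenko's coupling* [20]. Let $q>2$. Independent centered variables $d_j$ can be coupled with independent centered normal variables $d_j^*$ of the same variances so that
$$E\max_l\Big|\sum_{j\le l}(d_j-d_j^*)\Big|^q\le C_q\sum E|d_j|^q.\tag{7}$$

*Schilder's theorem* [5]. Let $\mathcal B$ be a standard Brownian motion and $v>0$. As $y\to\infty$, the paths $\mathcal B(v\,\cdot)/\sqrt y$ satisfy the large deviation principle in $C[0,W]$ with speed $y$ and good rate function $\int_0^W\dot w^2/(2v)$.

Let $\tau$ be the least positive multiple $i$ of $L$ with $A_i>T_i(b)$. Every parameter path has $T_i\le T_i(b)$, so both recursions in (1) restart after customer $\tau$. Repeating the construction divides the input into i.i.d. *cycles* that do not depend on the algorithm. Put $S=\sum_{i\le\tau}X_i\ge\tau$.

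**Lemma 3.1:** We have $E\tau<\infty$. For every $q>0$ there is $\epsilon>0$ such that
$$P\{S>y\}\le CP\{X_1>\epsilon y\}+Cy^{-q},\qquad y\ge1.$$

*Proof:* Let $N$ count the busy periods of the $b$-queue in the cycle. It is the return time to zero of a random walk on $\mathbb Z/L\mathbb Z$, so it has a geometric tail. Wald's identity gives $E\tau<\infty$.

Choose $K$ and $d\in(0,1)$ with $E(x_1(b)-A_1\wedge K)\le-2d$. Within a busy period, the partial sums of $x_i(b)-A_i$ are nonnegative before the last customer. Hence $\sum_{i\le n}(x_i(b)-A_i\wedge K)\ge-KN$ for $n\le\tau$.

Suppose that $S>(EX_1+1)n$, $N\le dn/K$, and $\max_{i\le\tau}X_i\le\epsilon n$. According as $\tau>n$ or $\tau\le n$,
$$\sum_{i\le n}\big(x_i(b)\wedge\epsilon n-A_i\wedge K\big)\ge-dn\qquad\text{or}\qquad\sum_{i\le n}(X_i\wedge\epsilon n)>(EX_1+1)n.$$
In both cases the sum exceeds its mean by at least $dn$. The summands have bounded variances and, after centering, are at most $\epsilon n+K$. Bennett's inequality bounds both probabilities by $O(n^{-d/(2\epsilon)})$. Finally, $P\{\max_{i\le\tau}X_i>\epsilon n\}\le E\tau\,P\{X_1>\epsilon n\}$. Take $\epsilon$ small. ∎

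In a cycle, $T_i$ and $\alpha_i$ lie in $[0,S]$. By H3), every parameter path therefore satisfies
$$\sum_{i\le\tau}|g_i|\le Z:=(1+2B)S^{k+1}.$$
Lemma 3.1 gives $EZ<\infty$, and $EZ^2<\infty$ if $EX_1^{2k+2}<\infty$.

For a path $\bar\theta$, put $Y[\bar\theta]=L^{-1}\sum_{i\le\tau}g_i$, and write $Y(\theta)$ when the path is constant. Let $\mu=E\tau/L$ and $\xi=Y(0)$.

**Lemma 3.2:** There is a random measure $\pi$ on $\mathbb R$, determined by the cycle, with mass at most $CZ$ and with $\pi\{\theta\}=0$ a.s. for each $\theta$, such that the following hold.

1) If two paths take values in $[\theta',\theta'']\subset[a,b]$, their values of $Y$ differ by at most $\pi[\theta',\theta'']$.

2) If $J_t\ge0$, every such path satisfies
$$Y(\theta')-CZ(\theta''-\theta')\le Y[\bar\theta]\le Y(\theta'')+CZ(\theta''-\theta').$$

3) The derivative $f$ exists and is continuous, and $EY(\theta)=\mu f(\theta)$. In particular, $E\xi=0$. If $EZ^2<\infty$, then $v:=E\xi^2=\mu\sigma^2$.

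*Proof:* With $I_{ji}=\prod_{l=j}^{i-1}I_{[A_l\le T_l]}$, we have
$$g_i=\sum_{j\le i}J_t(T_i,\bar\theta_i)\,x_j'(\bar\theta_j)\,I_{ji}+J_\theta(T_i,\bar\theta_i).$$
Let $\Delta=\theta''-\theta'$. From one path to the other, $T_i$ changes by at most $S\Delta$. The coefficient of $I_{ji}$ is bounded by $BS^{k-1}X_j$ and changes by at most $3BS^{k-1}X_j\Delta$. The last term changes by at most $2BS^k\Delta$. Together these changes contribute at most $3Z\Delta$ to $Y$.

By monotonicity, $I_{ji}(\theta')\le I_{ji}\le I_{ji}(\theta'')$. The function $I_{ji}(\theta)$ is nondecreasing and right-continuous. Let $dI_{ji}$ be its Stieltjes measure on $(a,b]$. Then 1) holds with
$$\pi=3Z\cdot\mathrm{Leb}|_{[a-1,b+1]}+BS^{k-1}\sum_{j\le i\le\tau}X_j\,dI_{ji}.$$
An atom at $\theta$ forces $A_l=T_l(\theta)$ for some $l$, which has probability zero by H2). If $J_t\ge0$, the coefficients of the $I_{ji}$ are nonnegative, and 2) follows.

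The function $T_i(\theta)$ is Lipschitz, with derivative $\alpha_i(\theta)$ away from the finitely many jumps of the $I_{ji}$. Thus $\sum_{i\le\tau}J(T_i(\theta),\theta)$, which is bounded by $CZ$, is an indefinite integral of $LY(\theta)$. By 1) and dominated convergence, $EY(\theta)$ is continuous. The renewal-reward theorem and Fubini's theorem now give $EY=\mu f$.

Finally, a cycle consists of a stopping-time number of busy periods of the queue frozen at $0$. Wald's first and second identities give $v=\mu\sigma^2$. ∎

Let $Z_m,Y_m,\xi_m,\pi_m$ refer to cycle $m$. Let $\mathcal F_m$ be generated by the first $m$ cycles, and let $n_m\ge m$ be the number of updates in them. For an adapted sequence, write $\tilde d_{m+1}=d_{m+1}-E(d_{m+1}|\mathcal F_m)$. Put
$$\chi_m=\theta_{n_m},\qquad \hat a_m=a_{n_m},\qquad \bar a_m=c(\mu m)^{-\nu},\qquad U_{m+1}=\hat a_m^{-1}\sum_{n=n_m}^{n_{m+1}-1}a_nf_{n+1}.$$
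Then $\hat a_m\le a_m\le C\bar a_m$ and $\hat a_m/\bar a_m\to1$ a.s. Also,
$$|U_{m+1}|\le Z_{m+1},\qquad |\theta_n-\chi_m|\le\hat a_mZ_{m+1}\quad(n_m\le n\le n_{m+1}).\tag{8}$$
If the projection is inactive during the cycle, then $\chi_{m+1}=\chi_m-\hat a_mU_{m+1}$. This holds for all large $m$ when $\theta_n\to0$.

By H1), $0\le1-a_n/\hat a_m\le C\hat a_m(n-n_m)$. Hence
$$|U_{m+1}-Y_{m+1}[\bar\theta]|\le CZ_{m+1}\min(1,\hat a_mZ_{m+1}).\tag{9}$$
Write $\pi(\theta\pm y)=\pi[\theta-y,\theta+y]$. After multiplying $\pi$ by a constant, (8), (9), and Lemma 3.2 give
$$|U_{m+1}-Y_{m+1}(\chi_m)|\le\pi_{m+1}(\chi_m\pm\hat a_mZ_{m+1}).$$
Consequently,
$$U_{m+1}=\mu f(\chi_m)+\beta_m+\tilde U_{m+1},\qquad|\beta_m|\le\Gamma(\chi_m,\hat a_m),\qquad\Gamma(\theta,u):=E\pi(\theta\pm uZ).\tag{10}$$
Since $\pi$ has no fixed atom, compactness and dominated convergence give $\sup_{\theta\in[a,b]}\Gamma(\theta,u)\to0$ as $u\to0$. Thus $\beta_m\to0$. In the same way, if $\chi_m\to0$ a.s. and $EZ^2<\infty$, then
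$$E\big((U_{m+1}-\xi_{m+1})^2\,\big|\,\mathcal F_m\big)\to0\quad\text{a.s.}\tag{11}$$

For Theorems 2.1, 2.2, and 2.3 we use the respective scales
$$\text{S1) } r_m=1,\qquad\text{S2) } r_m=\bar a_m^\delta,\qquad\text{S3) } r_m=(\bar a_m\ell_m)^{1/(2+\gamma)}.$$
Finitely many initial indices are ignored. In each case put
$$s_m=r_m/\bar a_m,\qquad h_m=1/(\bar a_mr_m^\gamma),\qquad t_m=\sum_{j<m}h_j^{-1}.$$
Then $h_m\to\infty$, $h_m=O(m)$, and $t_m\to\infty$. The sequence $s_m$ is regularly varying with index $1/p$, where $p$ equals $1/\nu$, $1/(\nu(1-\delta))$, and $2\nu^*/\nu$, respectively. In S3), $s_m^2/h_m=\ell_m\sim\log t_m$. Therefore
$$\Lambda:=\lim_{m\to\infty}\frac{h_m\log t_m}{s_m^2}=\begin{cases}0&\text{in S1) and S2),}\\1&\text{in S3).}\end{cases}\tag{12}$$

The function $\mathcal N(y)=\#\{m:s_m<y\}$ is regularly varying with index $p$. It has order $y^p$ in S1) and S2), and order $y^p(\log y)^{-p/(2+\gamma)}$ in S3) with $\nu<\nu^*$. In these cases the moment condition of the corresponding theorem is equivalent to
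$$\sum_mP\{X_1^{k+1}>s_m\}=E\mathcal N(X_1^{k+1})<\infty.\tag{13}$$
In S3) with $\nu=\nu^*$, it implies (13). Whenever $p\ge2$, the moment condition also implies $EZ^2<\infty$.

By Lemma 3.1, (13) gives $E\mathcal N(Z)<\infty$. Standard properties of regular variation [1] give $\sup_{y>s_m}y/\mathcal N(y)=O(s_m/m)$ and $\sum_{s_m\ge y}s_m^{-q}=O(\mathcal N(y)y^{-q})$ for $q>p$. So (13) implies, for all $\epsilon>0$ and $q>p$,
$$Z_{m+1}=o(s_m)\ \text{a.s.},\qquad E(Z;Z>\epsilon s_m)=o(s_m/m),\qquad\sum_ms_m^{-q}E(Z^q;Z\le s_m)<\infty.\tag{14}$$

Fix $W>0$. A *window* is a pair $m\le m'$ with $t_{m'}-t_m\le W$. Since $h_m=O(m)$, the ratio $m'/m$ is bounded over windows. An unmarked sum runs over $m\le j<m'$. For the rest of this section, each scale is used under the hypotheses of the direct part of its theorem.

**Lemma 3.3:** Let $d_m$ be adapted, with $|d_m|\le CZ_m$. Let $D$ be the upper limit of $|\sum\tilde d_{j+1}/s_j|$ over windows as $m\to\infty$. In S1) and S2), $D=0$ a.s. In S3),
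$$D^2\le C_W\limsup_{m\to\infty} E(d_{m+1}^2|\mathcal F_m)\quad\text{a.s.}$$

*Proof:* Replace $d_{j+1}$ by $d_{j+1}I_{[Z_{j+1}\le s_j]}$. By (14), only finitely many terms change, and the conditional means change by $o(s_j/j)$. Since $\sum1/j$ is bounded over windows, $D$ is unaffected.

If $p<2$, then (14) with $q=2$ shows that the series $\sum_j\tilde d_{j+1}/s_j$ converges a.s. Hence $D=0$.

Let $p\ge2$, so that the conditional second moments are bounded. Fix a rational $v'>0$, and delete the terms whose conditional second moment exceeds $v'$. On the event that the upper limit of these moments is below $v'$, this does not affect $D$. By (12), for $\epsilon>0$ and large $i$, the indices with $i\le t_j<i+W+1$ satisfy
$$\sum_js_j^{-2}\le(W+2)(\Lambda+\epsilon)/\log i.$$
Apply (6) to these indices, with $q>p$ and $y^2=2v'(W+2)(\Lambda+\epsilon)/c_q$. The exponential term is at most $2i^{-2}$, and the other term is summable in $i$ by (14). Each window sum is a difference of two partial sums in one such block. The Borel–Cantelli lemma gives $D\le2y$. Now let $\epsilon\to0$ and vary $v'$. ∎

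**Lemma 3.4:** Let $z_m$ be a real sequence and let $K,\epsilon>0$. Suppose that the following hold for all large $m$.

1) If $z_m\le K$, then $z_{m+1}\le K+\epsilon$.

2) If $t_{m'}-t_m\le2$ and $z_j>K$ for $m\le j<m'$, then $z_{m'}-z_m\le\epsilon-2\epsilon(t_{m'}-t_m)$.

Then $\limsup z_m\le K+2\epsilon$.

*Proof:* Cut a run above $K$ into pieces of $t$-length between $1$ and $2$, and a shorter remainder. Each full piece lowers $z$ by at least $\epsilon$, so the run ends. The remainder raises $z$ by at most $\epsilon$, and every late run starts at or below $K+\epsilon$. ∎

The bound on $\beta_m$ in (10) carries no rate. The next lemma compares the accumulated bias with the increment of a convex function whose slope is small near zero.

**Lemma 3.5:** Suppose that $\theta_n\to0$ a.s., $EZ^2<\infty$, and $\sigma>0$. There is an adapted sequence $V_m$, with $|V_m|\le CZ_m$ and $E(V_{m+1}^2|\mathcal F_m)\to0$ a.s., such that
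$$\sum\hat a_j|\beta_j|\le C\Big|\sum\hat a_j\tilde V_{j+1}\Big|+o(1)\Big(\sum\hat a_j|f(\chi_j)|+\Big|\sum\hat a_j\tilde U_{j+1}\Big|\Big).\tag{15}$$
This holds a.s. as $i\to\infty$, uniformly in $2^i\le m\le m'\le2^{i+1}$.

*Proof:* Put $u_i=a_{2^i}$. Define a deterministic convex function $\phi_i$ on $\mathbb R$ by
$$\phi_i(0)=\phi_i'(0)=0,\qquad\phi_i''(\theta)=\Gamma(\theta,2u_i)/u_i.$$
A given point belongs to $[y-2u_iZ,y+2u_iZ]$ for a set of $y$ of length $4u_iZ$. Fubini's theorem therefore gives
$$|\phi_i'(\theta)|\le4E\big[Z\,\pi\big(0\pm(|\theta|+2u_iZ)\big)\big].\tag{16}$$
The right side is at most $CEZ^2$. Since $\pi\{0\}=0$ a.s., it tends to zero as $\theta\to0$ and $i\to\infty$.

For $2^i\le j<2^{i+1}$, put
$$V_{j+1}=\hat a_j^{-1}\big[\phi_i(\chi_j-\hat a_jU_{j+1})-\phi_i(\chi_j)\big].$$
The two stated properties of $V$ follow from (8), (16), and dominated convergence.

We have $\hat a_j\le u_i$ and $Z\ge1$. Hence, whenever $|\theta-\chi_j|\le\hat a_j$,
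$$u_i\phi_i''(\theta)=\Gamma(\theta,2u_i)\ge\Gamma(\chi_j,\hat a_j)\ge|\beta_j|.$$
Taylor's formula and convexity give
$$V_{j+1}\ge-\phi_i'(\chi_j)U_{j+1}+\frac{\hat a_j}{2u_i}|\beta_j|\min(U_{j+1}^2,1).$$
Take conditional expectations. Eventually $\hat a_j/u_i\ge(2\mu)^{-\nu}/2$. By (11),
$$E(\min(U_{j+1}^2,1)|\mathcal F_j)\to E\min(\xi^2,1)>0.$$
Also $\phi_i'(\chi_j)\to0$. Using (10), we obtain a constant $c_1>0$ such that, for large $j$,
$$c_1|\beta_j|\le E(V_{j+1}|\mathcal F_j)+o(1)|f(\chi_j)|.$$
Multiply by $\hat a_j$ and sum. The projection is eventually inactive, so the sum of $\hat a_jV_{j+1}$ telescopes:
$$c_1\sum\hat a_j|\beta_j|\le\phi_i(\chi_{m'})-\phi_i(\chi_m)-\sum\hat a_j\tilde V_{j+1}+o(1)\sum\hat a_j|f(\chi_j)|.$$
By (16), the increment of $\phi_i$ is $o(1)|\chi_{m'}-\chi_m|$. By (10),
$$|\chi_{m'}-\chi_m|\le\sum\hat a_j\big(\mu|f(\chi_j)|+|\beta_j|\big)+\Big|\sum\hat a_j\tilde U_{j+1}\Big|.$$
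Absorbing $o(1)\sum\hat a_j|\beta_j|$ into the left side proves (15). ∎

In S2) and S3), put $z_m=\chi_m/r_m$ and $F(z)=\mu\bar Mz|z|^\gamma$, where
$$\bar M=M-\mu^{-1}\lim_{m\to\infty} h_m(r_m/r_{m+1}-1).$$
The limit is zero unless $\gamma=0$ and $\nu=1$. In that case $\bar M$ equals $M-\delta/c$ in S2) and $M-1/(2c)$ in S3). Thus $\bar M>0$ always, and $\bar M=M^*$ in S3).

**Lemma 3.6:** In S2) or S3), suppose that $\theta_n\to0$ a.s. Then a.s., uniformly over windows as $m\to\infty$,
$$z_{m'}-z_m=-\sum\frac{F(z_j)}{h_j}-\sum\frac{\xi_{j+1}}{s_j}+o(1)\Big(1+\sum\frac{|F(z_j)|}{h_j}\Big).\tag{17}$$

*Proof:* The factors $\rho_j=\hat a_js_j/r_{j+1}$ are bounded and $\mathcal F_j$-measurable, and they tend to one. For large $j$,
$$z_{j+1}-z_j=\Big(\frac{r_j}{r_{j+1}}-1\Big)z_j-\frac{\rho_j}{s_j}\big(\mu f(\chi_j)+\beta_j+\tilde U_{j+1}\big).$$
By H5), $f(\chi_j)/s_j=(M+o(1))z_j|z_j|^\gamma/h_j$. Together with $|z|\le1+|z|^{1+\gamma}$, this gives the drift in (17). Lemma 3.3, applied to $d_{j+1}=\rho_jU_{j+1}-\xi_{j+1}$, replaces $\rho_j\tilde U_{j+1}$ by $\xi_{j+1}$ at a cost $o(1)$. In S3) this step uses (11). It remains to show that $\sum|\beta_j|/s_j$ fits into the error term.

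Suppose that $EZ^2<\infty$ and $\sigma>0$. A window meets a bounded number of dyadic blocks, and $r_j\asymp r_m$ on it. Divide (15) by $r_m$, and write
$$\frac{\hat a_j}{r_m}=\frac{r_j}{r_m}\cdot\frac{\hat a_j}{\bar a_j}\cdot\frac1{s_j}.$$
Summation by parts removes the monotone factor $r_j/r_m$. By Lemma 3.3, the $\tilde V$-sum is then $o(1)$ and the $\tilde U$-sum is $O(1)$, which is what we need.

In the remaining case, the scale is S2) and $J_t\ge0$. Fix $\epsilon>0$. Use (9) and part 2) of Lemma 3.2 on $\{\hat a_jZ_{j+1}\le\epsilon r_j\}$, and the bound $2Z_{j+1}$ on its complement. This gives
$$|\beta_j|\le\mu\big[f(\chi_j+\epsilon r_j)-f(\chi_j-\epsilon r_j)\big]+C\epsilon r_j+2E(Z;Z>\epsilon s_j/C).$$
By H5), (14), and $s_j/j=O(r_j)$, the right side is at most $C\epsilon r_j+o(r_j+|\chi_j|)$. Since $\epsilon$ is arbitrary, $|\beta_j|/s_j=o(1)(1+|z_j|)/h_j$. ∎

In S3), let $W$ be a positive integer and let $m(t)=\min\{m:t_m\ge t\}$. Define
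$$w_i(u)=-\sum_{j=m(i)}^{m(i+u)-1}\frac{\xi_{j+1}}{s_j},\qquad0\le u\le W.$$
Let $\mathcal K$ be the set of absolutely continuous $w$ with $w(0)=0$ and $\int_0^W\dot w^2\le2v$. It is compact in the uniform norm.

**Lemma 3.7:** Almost surely, the uniform distance from $w_i$ to $\mathcal K$ tends to zero, and every element of $\mathcal K$ is a limit point of $\{w_i\}$.

*Proof:* Truncate and center the summands as in Lemma 3.3, and call the result $w_i^\circ$. Then $\|w_i-w_i^\circ\|\to0$ a.s., and the variances of the truncated $\xi_{j+1}$ tend to $v$.

For each $i$, apply (7) with $q>p$. The normal partial sums can be written as $\mathcal B(\Theta_i(u))/\sqrt{\log i}$, where $\Theta_i$ is deterministic. By (12), $\Theta_i(u)\to vu$ uniformly. The Gaussian bound for Brownian increments gives, for every $\epsilon>0$,
$$P\Big\{\sup_u|\mathcal B(\Theta_i(u))-\mathcal B(vu)|>\epsilon\sqrt{\log i}\Big\}=O(i^{-2}).$$
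With (14), it follows that under these couplings
$$\sum_iP\big\{\|w_i^\circ-\mathcal B(v\,\cdot)/\sqrt{\log i}\|>\epsilon\big\}<\infty.$$

By Schilder's theorem, $\mathcal B(v\,\cdot)/\sqrt{\log i}$ is at distance at least $\epsilon$ from $\mathcal K$ with probability $O(i^{-\lambda})$ for some $\lambda>1$. This proves the first assertion.

If $\int\dot w^2<2v$, the same path is within $\epsilon$ of $w$ with probability at least $i^{-\lambda'}$, for some $\lambda'<1$ and all large $i$. The $w_i^\circ$ with $i\in W\mathbb N$ are independent, so $w$ is a.s. a limit point by the second Borel–Cantelli lemma. A countable set of such $w$ is dense in $\mathcal K$. ∎

We now prove the direct assertions of the theorems. By (8) and (14), $\theta_n-\chi_m=o(r_m)$ for $n_m\le n\le n_{m+1}$, and $n\sim\mu m$ there. It therefore suffices to treat $\chi_m$.

*Proof of Theorem 2.1:* Use S1) and fix $K\in(0,b)$. Since $\hat a_mZ_{m+1}\to0$, a late cycle starting above $K$ does not meet the lower boundary. For such a cycle, $\chi_{m+1}\le\chi_m-\hat a_mU_{m+1}$.

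We have $\min_{[K,b]}f>0$ and $\beta_m\to0$. By Lemma 3.3, $\sum\hat a_j\tilde U_{j+1}\to0$ over windows. Hence Lemma 3.4 applies to $\chi_m$ for every small $\epsilon$. Letting $\epsilon$ and $K$ tend to zero gives $\limsup\chi_m\le0$. The lower limit is treated symmetrically. ∎

The moment conditions of Theorems 2.2–2.4 imply that of Theorem 2.1. So $\theta_n\to0$ a.s. in the next three proofs.

*Proof of Theorem 2.2:* Use S2). By Lemma 3.3, the $\xi$-sum in (17) is $o(1)$. Thus, on a run above any $K>0$,
$$z_{m'}-z_m\le o(1)-\tfrac12F(K)(t_{m'}-t_m).$$
Also, $z_{m+1}=(r_m/r_{m+1})z_m+o(1)$ by (8) and (14). Lemma 3.4, applied to $z_m$ and $-z_m$, gives $z_m\to0$. ∎

*Proof of Theorem 2.3:* Use S3). The $\xi$-sum in (17) is now bounded. The preceding argument, with $\epsilon$ and then $K$ chosen large, gives $\limsup|z_m|<K_0$ for a constant $K_0$. The error in (17) is therefore $o(1)$, and $z_{m+1}-z_m\to0$. The functions $z^i(u)=z_{m(i+u)}$ satisfy, uniformly on $[0,W]$,
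$$z^i(u)=z^i(0)-\int_0^uF(z^i(y))\,dy+w_i(u)+o(1).$$
By Lemma 3.7 and the Arzelà–Ascoli theorem, every subsequence of $(z^i,w_i)$ has a uniformly convergent further subsequence. Each limit $(z,w)$ satisfies
$$\dot z=-F(z)+\dot w,\qquad|z(0)|\le K_0,\qquad w\in\mathcal K,\tag{18}$$
and every $w\in\mathcal K$ occurs in some limit. Put
$$\Psi(z)=\int_0^zF(y)\,dy=\frac{\mu M^*|z|^{2+\gamma}}{2+\gamma}.$$

*1) Upper bound.* Along (18),
$$\frac{d}{du}\Psi(z)=F(z)\big(\dot w-F(z)\big)\le\min\Big\{\frac{\dot w^2}4,\ \frac{\dot w^2-F(z)^2}2\Big\}.$$
The second bound gives $\int_0^WF(z)^2\le2\Psi(K_0)+2v$. So there is $u_0\le W-1$ with $\Psi(z(u_0))\le\epsilon_W$, where $\epsilon_W\to0$ as $W\to\infty$. The first bound then gives $\Psi(z(u))\le v/2+\epsilon_W$ on $[W-1,W]$. Every large $m$ equals $m(i+u)$ for some integer $i$ and some $u\in[W-1,W]$. Hence $\limsup\Psi(z_m)\le v/2$.

*2) Lower bound.* Take $y>0$ with $\Psi(y)<v/2$, and $\epsilon>0$ with $4\Psi(y)+4\epsilon y<2v$. The solution of $\dot\psi=F(\psi)+\epsilon$ travels from $0$ to $y$ in a finite time $W_1$. For $W>W_1$, let $\psi$ vanish on $[0,W-W_1]$ and follow this solution afterward. Define $w(0)=0$ and $\dot w=\dot\psi+F(\psi)$. Then
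$$\int_0^W\dot w^2=\int_0^y\frac{(2F(x)+\epsilon)^2}{F(x)+\epsilon}\,dx\le4\Psi(y)+4\epsilon y<2v,$$
so $w\in\mathcal K$.

For large $W$, every solution of (18) with this $w$ has $|z(W-W_1)|\le\epsilon$. Since $F$ is increasing, $|z-\psi|$ is nonincreasing. Thus $z(W)\ge y-\epsilon$, and $\limsup z_m\ge y-\epsilon$. The same argument applies to $-z_m$.

Both $\limsup z_m$ and $\limsup(-z_m)$ therefore equal the positive root of $\Psi(z)=v/2$. Since $v=\mu\sigma^2$, this is (5). ∎

*Proof of Theorem 2.4:* Since $\nu>\nu^*$, we can choose $\lambda$ with $1/(2+2\gamma)<\lambda<\nu-1/2$. Put $e_m=m^{1/2-\nu}$ and $y_m=m^{-\lambda}$. Then
$$e_m=o(y_m),\qquad\sum_{j\ge m}\bar a_jy_j^{1+\gamma}=o(e_m),\qquad\hat a_mZ_{m+1}=o(e_m)\ \text{a.s.}\tag{19}$$
The last relation holds because $EZ^2<\infty$.

Let $R_i(d)$ be the maximum of $|\sum\hat a_j\tilde d_{j+1}|$ over $2^i\le m\le m'\le2^{i+1}$. Doob's inequality and bounded convergence give
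$$\|R_i(U)\|_2=O(e_{2^i}),\qquad\|R_i(V)\|_2=o(e_{2^i}).\tag{20}$$
By the Borel–Cantelli lemma, both maxima are $o(y_{2^i})$ a.s. Adding (10) and (15) over dyadic blocks, we obtain, uniformly in all $m'\ge m$,
$$\chi_{m'}-\chi_m=-\mu\sum\hat a_jf(\chi_j)+o(1)\sum\hat a_j|f(\chi_j)|+o(y_m).\tag{21}$$

*1) The event $\Omega_0=\{|\chi_m|<y_m\text{ for all large }m\}$ is null.* Let $m$ run through the powers of two. Eventually $\chi_m=\sum_{j\ge m}\hat a_jU_{j+1}$. Split this sum by (10). On $\Omega_0$, the drift part is $o(e_m)$ by (19), and the bias part is $o(e_m)$ in probability by (15) and (20). By (11), the martingale part differs from $\sum_{j\ge m}\bar a_j\xi_{j+1}$ by $o(e_m)$ in $L^2$. Hence
$$(\chi_m/e_m-G_m)I_{\Omega_0}\to0\ \text{in probability},\qquad G_m:=e_m^{-1}\sum_{j\ge m}\bar a_j\xi_{j+1}.$$
But $G_m$ is independent of $\chi_m$, and by Lindeberg's theorem it has a nondegenerate normal limit. So, for every $\epsilon>0$,
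$$P(\Omega_0)\le\limsup_m\,\sup_xP\{|G_m-x|\le\epsilon\}\le C\epsilon.$$

*2) The iterates eventually keep one sign.* By 1), there are arbitrarily large $m$ with $|\chi_m|\ge y_m$. Take such an $m$, say with $\chi_m\ge y_m$. We claim that $\chi_j\ge2^{-\lambda}y_m$ for $m\le j\le2m$.

Otherwise, let $m'$ be the first violation, and let $l<m'$ be the last index with $\chi_l\ge y_m$. Single steps are $o(y_m)$, so $0<\chi_j\le2y_m$ for $l\le j<m'$. Then (19) and (21) give $\chi_{m'}\ge\chi_l-o(y_m)$, a contradiction.

In particular, $\chi_{2m}\ge y_{2m}$. By induction, $\chi_j\ge2^{-\lambda}y_j$ for all $j\ge m$.

*3) The limit.* Let $m'\to\infty$ in (21). By 2), $\Phi_m=\mu\sum_{j\ge m}\hat a_jf(\chi_j)$ is finite and $\Phi_m\sim\chi_m$. Then H5) gives $\Phi_m-\Phi_{m+1}\sim\mu M\bar a_m\Phi_m^{1+\gamma}$, and hence $\Phi_{m+1}^{-\gamma}-\Phi_m^{-\gamma}\sim\gamma\mu M\bar a_m$. Summing,
$$\chi_m^{-\gamma}\sim\gamma M\mu\sum_{j\le m}\bar a_j\sim\gamma M\sum_{n\le n_m}a_n.$$
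The negative case is symmetric. By (8) and (19), the movement within a cycle is $o(|\chi_m|)$. ∎

## IV. Necessity of the Moment Conditions

A service time of size $y$ delays about $y$ customers, and each of them produces a derivative estimate of order $y^k$. The next lemma makes this precise.

**Lemma 4.1:** Assume H6), and suppose that the series in (13) diverges for one of the three scales. Then $\limsup|\theta_n|/r_n=\infty$ a.s. on the event $\{\theta_n\to0\}$.

*Proof:* Fix $K>0$, and put
$$y_i=(Ks_i)^{1/(k+1)},\qquad l_i=\lfloor c_0y_i/(8EA_1)\rfloor,\qquad c_2=\tfrac12E\min_\theta x_1'(\theta).$$
By regular variation, the independent events $E_i=\{X_i>y_i\}$ have a divergent sum of probabilities. They therefore occur infinitely often. Let $E_i'$ be the event that
$$\sum_{j=i}^{i+2l_i-1}A_j\le\frac{c_0y_i}2\qquad\text{and}\qquad\sum_{j=i+1}^{i+l_i}\min_\theta x_j'(\theta)\ge c_2l_i.$$
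Then $P(E_i')\to1$, and $E_i'$ is independent of $E_1,\dots,E_i$. Decomposing according to the first $i\ge n$ at which $E_i$ occurs gives
$$P\Big(\bigcup_{i\ge n}(E_i\cap E_i')\Big)\ge\inf_{i\ge n}P(E_i').$$
Hence $E_i\cap E_i'$ occurs infinitely often a.s.

On this event, for large $i$ and any parameter path, customers $i,\dots,i+2l_i$ belong to one busy period. For $i+l_i\le j\le i+2l_i$ we have $T_j\ge c_0y_i/2-1$ and $\alpha_j\ge c_2l_i$. By H6), $g_j\ge c_3y_i^k$ for these $j$, while $g_j\ge-C$ for all $j$.

The observation periods containing these customers contain at most $2L$ others. They have indices $n\sim i/L$, because $l_i=O(\sqrt i)$. If the projection is inactive, $\theta_n$ falls during these periods by at least $c_4\bar a_iy_i^{k+1}=c_4Kr_i$. The constant $c_4>0$ does not depend on $K$, and $K$ is arbitrary. ∎

*Proof of the converses in Theorems 2.1–2.3:* In S1), $\theta_n/r_n$ is bounded, so Lemma 4.1 gives $P\{\theta_n\to0\}=0$. In S2) and S3), $r_n\to0$, so the upper limit is infinite also when $\theta_n\not\to0$. This proves all the converses except that of Theorem 2.3 with $\gamma=0$ and $\nu=1$.

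In that case, suppose that $EX_1^{2k+2}=\infty$. By Lemma 4.1 we may assume (13), so (14) holds with $p=2$. Applying the construction of Lemma 4.1 to the first customer of the queue frozen at $0$ gives, for large $y$,
$$P\{L\xi+C\tau\ge c_5y^{k+1}\}\ge\tfrac12P\{X_1>y\}.$$
Lemma 3.1 gives $E\tau^2<\infty$, so $E\xi^2=\infty$.

Fix an integer $K\ge1$, and put
$$\vartheta_i=Kr_{2^i},\qquad\Sigma_i=\sum_{2^i\le j<2^{i+1}}Y_{j+1}(-\vartheta_i).$$
Note that $2^i\vartheta_i\asymp s_{2^i}\asymp\sqrt{2^i\log i}$, and that $E\Sigma_i=O(s_{2^i})$ by H5).

Multiply each summand by $I_{[Z_{j+1}\le s_j]}$. By (14), only finitely many summands change, and the mean of $\Sigma_i$ changes by $o(s_{2^i})$. Since $Y(-\vartheta_i)\to\xi$ a.s., Fatou's lemma shows that the truncated variances tend to infinity, uniformly over the block. For each $K'$, a centered normal variable with the variance of the truncated sum therefore exceeds $K's_{2^i}$ with probability at least $i^{-1/2}$ for large $i$.

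By (7) with $q=3$ and (14), the probabilities of a coupling error larger than $s_{2^i}$ are summable. The blocks are independent, so the second Borel–Cantelli lemma gives
$$\limsup_{i\to\infty}\Sigma_i/s_{2^i}=\infty\quad\text{a.s.}\tag{22}$$

Now consider the event that $|\theta_n|\le Kr_n$ for all large $n$. On it, the parameters of block $i$ eventually lie in $[-\vartheta_i,\vartheta_i]$. By (9), (14), and part 2) of Lemma 3.2,
$$Y_{j+1}(-\vartheta_i)\le U_{j+1}+C\vartheta_iZ_{j+1}.$$
Since $U_{j+1}=(\chi_j-\chi_{j+1})/\hat a_j$ and $\hat a_j$ is monotone, summation by parts shows that the block sum of $U_{j+1}$ is $O(2^i\vartheta_i)$. By the strong law of large numbers, the block sum of $Z_{j+1}$ is $O(2^i)$. So $\Sigma_i/s_{2^i}$ is bounded above on this event. By (22), the event is null for every $K$. ∎

## V. Concluding Remark

Under H1)–H5), nondegenerate noise, and the stated moment conditions, the exact almost sure rate is now determined for all steps in H1), except when $\gamma=0$, $\nu=1$, and $2cM\le1$. In that case we have only Theorem 2.2. For $\gamma>0$ and $\nu\ge\nu^*$, the moment condition is proved sufficient but not necessary. Lemma 3.5 relies on the parameter being scalar, and vector parameters would need a different argument.
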